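\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ind}{\mathrm{IndCount}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\Count}{\mathrm{Count}}
\newcommand{\wl}{\mathrm{wl}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\prof}{\mathrm{prof}}

\title{Sparse Fragments, Few Key Vertices:\\ Classifying Induced Subgraph Counting for Every Graph Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many statistics of a network count the induced $k$-vertex subgraphs that have some property $\Phi$. We determine, for every $\Phi$, whether a fixed level of the Weisfeiler--Leman (WL) hierarchy can compute this count for all $k$, and whether an efficient algorithm can. Both questions have the same answer. Call a pair of vertices \emph{pivotal} if flipping its adjacency changes $\Phi$. If pivotal pairs form only matchings of bounded size, the count is given by \emph{fragmentation}: one fixes a bounded number of key vertices and counts the other vertices by their adjacency to these. Otherwise the WL dimension is unbounded and, for computable $\Phi$, the problem is $\#\mathrm{W}[1]$-hard. This proves the conjecture of Curticapean, D\"oring and Neuen on counting small induced subgraphs. The main step is a theorem on Boolean functions: if all monomials of a graph property have density at most $d$, then they all have vertex covers of size $2^{O(d)}$. Hence any such count determined by $q$-WL can be obtained with $2^{O(q)}$ key vertices, and we show that this exponential is necessary. We also prove that tractable properties obey a zero--one law with exponentially small error.
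\end{abstract}

\section{Introduction}

Counts of small subgraphs are a standard description of biological and social networks, and a standard test of the expressive power of Graph Neural Networks (GNNs) \cite{CCVB20,AFKV20}. Higher-order GNNs are measured against the $q$-dimensional Weisfeiler--Leman algorithm ($q$-WL), whose cost is exponential in $q$. Roy, Das, Maity, Kumar and Dasgupta \cite{Roy} proposed to avoid this cost by \emph{fragmentation}. They fix a key vertex of the pattern, count simpler pieces around each of its possible images, and combine the results. They treat the induced patterns on at most four vertices in this way, and leave a theoretical analysis of the method to future work.

We study how far this idea reaches as the patterns grow. The natural setting is a whole family of patterns: for a graph property $\Phi$, we wish to count the $k$-vertex sets that induce a graph with $\Phi$. Jerrum and Meeks \cite{JM15} began the complexity theory of this problem. Curticapean, Dell and Marx \cite{CDM17} showed that it is always fixed-parameter tractable or $\#\mathrm{W}[1]$-hard, but their criterion involves an expansion with many cancellations and does not say which properties are hard. Hardness was then proved for one class after another, by topological \cite{RS20} and algebraic \cite{DRSW22} methods. These classes include the nontrivial monotone \cite{RSW24}, hereditary \cite{FR24} and edge-monotone \cite{DMW24} properties, and certain properties defined by symmetries \cite{CL26}. Curticapean and Neuen \cite{CN25} brought in Fourier analysis and also derived lower bounds on the WL dimension.

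It was conjectured that every nontrivial property is hard \cite{DRSW22,RSW24}. Curticapean, D\"oring and Neuen \cite{CDN25} refuted this with the \emph{scorpions}. A scorpion has a vertex $s$ of degree one, whose neighbour $t$ has degree two, and the other neighbour $b$ of $t$ is adjacent to all vertices except $s$. For $k\ge5$ the three vertices are unique, so the number of induced $k$-vertex scorpions in $G$ is
\[
\sum_{(s,t,b)\text{ induced path}}\binom{|N(b)\setminus(N[s]\cup N[t])|}{k-3}.
\]
This is fragmentation with three key vertices.

The same authors then proposed a corrected conjecture \cite{CDN25}. Write $\Phi$ as a multilinear polynomial in the edge indicators, and regard its monomials as graphs. The problem is known to be easy when these graphs have bounded vertex cover number, and hard when they have unbounded treewidth. The conjecture says that it is hard whenever the vertex cover number is unbounded. The open case consists of properties whose monomials have small treewidth but contain large matchings. We prove that this case never occurs.

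\subsection{Our Contributions}

Our results are as follows.
\begin{enumerate}
\item \textbf{Sparse Fragments Have Small Covers:} If all monomials of a $k$-vertex property have density at most $d$, then they all have vertex covers of size at most $2^{24d}$, whatever the value of $k$ (Theorem~\ref{thm:main}).

\item \textbf{Fragmentation Is Universal:} If $q$-WL determines the number of induced subgraphs with a property, then fragmentation with $2^{24q}$ key vertices computes it (Corollary~\ref{cor:universal}). The exponential dependence is necessary (Theorem~\ref{thm:gap}).

\item \textbf{A Complete Classification:} For every computable property, the counting problem is either solved by fragmentation with a bounded number of key vertices, or is $\#\mathrm{W}[1]$-hard and has unbounded WL dimension (Theorem~\ref{thm:class}). This proves the conjecture of \cite{CDN25}.

\item \textbf{A Direct Criterion:} The hard case occurs exactly when there are graphs with arbitrarily many disjoint pivotal pairs. The test needs no expansion and no computation of coefficients.

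\item \textbf{A Zero--One Law:} A tractable property is constant on all graphs that have no small exceptional set of vertices (Theorem~\ref{thm:generic}). In particular, a property is hard unless it or its negation is exponentially rare.
\end{enumerate}

The statements about WL are unconditional, and the complexity classification needs only $\mathrm{FPT}\ne\#\mathrm{W}[1]$. We do not use the Exponential Time Hypothesis, which underlies the quantitative lower bounds in much of the earlier work and whose refutation has recently been announced \cite{OpenAI26,Claude26}.

The main proof compares two counts. A Boolean function of degree $D$ has only $2^{O(D)}$ monomials, a standard consequence of Parseval's identity \cite{OD14}. On the other hand, symmetry turns one monomial into about $t!$ monomials if $t$ of its vertices have different neighbourhoods. We find a restriction of $\Phi$ that keeps this symmetry and has degree only $O(dt)$. The polynomial viewpoint comes from \cite{RS20,DRSW22,CN25}, and the use of vertex symmetry to bound the Boolean complexity of graph properties goes back at least to Tur\'an \cite{Tur84}.

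\paragraph{Outline of the paper.} Section~\ref{sec:prelim} fixes notation and states the results that we cite. Section~\ref{sec:frag} defines fragmentation and finds the exact number of key vertices that it needs. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:class} derives the classification and the zero--one law. Section~\ref{sec:compare} compares fragmentation with WL, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple. We write $[k]=\{1,\dots,k\}$, and $E_k$ for the set of unordered pairs in $[k]$. A graph on $[k]$ is identified with its edge set, and with the indicator vector of this set in $\{0,1\}^{E_k}$. We write $\Hom(H,G)$, $\Inj(H,G)$ and $\Count(H,G)$ for the numbers of homomorphisms, injective homomorphisms and subgraph copies of $H$ in $G$. Logarithms are to base $2$.

\subsection{Graph Parameters}

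\textbf{Vertex covers.} A vertex cover is a set of vertices meeting every edge. The smallest size of a vertex cover lies between the size of a maximum matching and twice that size. It is also an upper bound on the treewidth.

\textbf{Density.} A graph has \emph{density at most $d$} if each of its subgraphs $J$ satisfies $|E(J)|\le d\,|V(J)|$. A graph of treewidth at most $d$ has density at most $d$.

\subsection{Boolean Functions}

Every function $g:\{0,1\}^X\to\mathbb{R}$ has a unique expansion
\[
g(x)=\sum_{H\subseteq X}c(H)\prod_{e\in H}x_e ,
\]
and the coefficients are integers if $g$ is integer-valued. The sets $H$ with $c(H)\neq0$ are the \emph{monomials} of $g$, and $\deg g$ is the largest size of a monomial. A \emph{restriction} of $g$ is obtained by fixing some variables to $0$ or $1$. Every monomial of a restriction is contained in a monomial of $g$.

For $e\in X$, let $\partial_eg$ be the value of $g$ at $x_e=1$ minus its value at $x_e=0$. For $M\subseteq X$, let $\partial_M$ be the composition of the operators $\partial_e$ with $e\in M$. Then
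\begin{equation}\label{eq:der}
\partial_Mg(x)=\sum_{H\supseteq M}c(H)\prod_{e\in H\setminus M}x_e .
\end{equation}
So $\partial_Mg$ is nonzero at some point if and only if $M$ is contained in a monomial.

The \emph{sensitivity} $s(g)$ is the maximum, over all inputs, of the number of variables whose individual flip changes $g$.

\begin{theorem}[Nisan and Szegedy \cite{NS94}; Huang \cite{Hua19}]\label{thm:sens}
Every $g:\{0,1\}^X\to\{0,1\}$ satisfies $s(g)\le 2(\deg g)^2$ and $\deg g\le s(g)^2$.
\end{theorem}

\subsection{Graph Properties and Their Fragments}

A \emph{$k$-vertex property} is a function $\Phi:\{0,1\}^{E_k}\to\{0,1\}$ that is invariant under permutations of $[k]$. A \emph{graph property} is a sequence $(\Phi_k)_{k\ge1}$, where $\Phi_k$ is a $k$-vertex property. We study
\[
\Ind(\Phi,G)=\sum_{S\subseteq V(G),\ |S|=k}\Phi(G[S]).
\]

The \emph{fragments} of $\Phi$ are its monomials, viewed as graphs on $[k]$. Up to sign, the coefficient $c(H)$ is the \emph{alternating enumerator} of the literature cited above. Isomorphic graphs have equal coefficients. A pair $e$ is \emph{pivotal} at a graph $G$ on $[k]$ if $\partial_e\Phi(G)\ne0$. We use four parameters, with an empty maximum taken to be $0$:
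\begin{itemize}
\item $\tau(\Phi)$ is the largest vertex cover number of a fragment;
\item $\nu(\Phi)$ is the largest size of a matching in a fragment;
\item $d(\Phi)$ is the least integer $d\ge1$ such that every fragment has density at most $d$;
\item $\piv(\Phi)$ is the largest size of a matching whose pairs are all pivotal at the same graph.
\end{itemize}
Note that $\nu(\Phi)\le\tau(\Phi)\le2\nu(\Phi)$.

\subsection{Weisfeiler--Leman and Homomorphism Counts}

We number the WL hierarchy as in \cite{Roy}. Thus $1$-WL is colour refinement, and two graphs are $q$-WL equivalent if and only if they satisfy the same sentences of first-order logic with counting quantifiers and $q+1$ variables \cite{CFI92}. We say that $q$-WL \emph{determines} a function of graphs if the function agrees on all $q$-WL equivalent pairs. Let $\wl(\Phi)$ be the least $q\ge1$ for which $q$-WL determines $\Ind(\Phi,\cdot)$.

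A \emph{motif parameter} is a finite rational linear combination $f=\sum_Fa_F\Hom(F,\cdot)$ over pairwise non-isomorphic graphs $F$. Its \emph{support} consists of the graphs $F$ with $a_F\neq0$.

\begin{theorem}[\cite{Dvo10,DGR18} for ``if''; \cite{Neu24,Sep24,LB24} for ``only if'']\label{thm:wlknown}
For $q\ge1$, a motif parameter is determined by $q$-WL if and only if every graph in its support has treewidth at most $q$.
\end{theorem}

\begin{theorem}[\cite{CDM17}, building on \cite{DJ04}]\label{thm:hardknown}
Let $f_1,f_2,\dots$ be a computable sequence of motif parameters whose supports contain graphs of arbitrarily large treewidth. Then computing $f_k(G)$ from $(k,G)$, with parameter $k$, is $\#\mathrm{W}[1]$-hard under parameterized Turing reductions.
\end{theorem}

\begin{theorem}[\cite{CM14}]\label{thm:vcknown}
For each fixed $s$, the number $\Count(H,G)$ can be computed in time polynomial in the sizes of $H$ and $G$ whenever $H$ has a vertex cover of size at most $s$.
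\end{theorem}

\section{Fragmentation with Key Vertices}\label{sec:frag}

We first express the count through fragments. The next lemma is known \cite{CDM17,RS20,CN25}, and we include its short proof.

\begin{lemma}\label{lem:basis}
Let $\Phi$ be a $k$-vertex property. Then
\begin{equation}\label{eq:sub}
\Ind(\Phi,G)=\sum_{H}c(H)\,\Count(H,G),
\end{equation}
where $H$ ranges over the isomorphism types of fragments. Moreover, $\Ind(\Phi,\cdot)$ is a motif parameter. Its support contains every fragment, and every graph in its support has a vertex cover of size at most $\tau(\Phi)$.
\end{lemma}

\begin{proof}
Summing the expansion of $\Phi$ over all injective maps $[k]\to V(G)$ gives
\[
k!\,\Ind(\Phi,G)=\sum_{H\subseteq E_k}c(H)\,\Inj(H,G).
\]
Grouping isomorphic terms gives \eqref{eq:sub}. By M\"obius inversion on partitions of $[k]$, the function $\Inj(H,\cdot)$ equals $\Hom(H,\cdot)$ plus a linear combination of homomorphism counts from proper quotients of $H$. These quotients have fewer than $k$ vertices. Hence a $k$-vertex graph $H$ receives the coefficient $c(H)/|\mathrm{Aut}(H)|$. Finally, the image of a vertex cover of $H$ is a vertex cover of any quotient of $H$.
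\end{proof}

The following definition is modelled on the method of \cite{Roy}. It allows several key vertices, but it uses only the simplest local counts.

\begin{definition}
The \emph{profile} $\prof_G(\bar a)$ of a tuple $\bar a=(a_1,\dots,a_s)\in V(G)^s$ records the equalities and adjacencies among the $a_i$. For each $S\subseteq[s]$, it also records the number of vertices $v$ outside the tuple with $\{i:va_i\in E(G)\}=S$. A function $f$ is \emph{computed by fragmentation with $s$ key vertices} if there is a function $P$ on profiles such that, for every nonempty graph $G$,
\[
f(G)=\sum_{\bar a\in V(G)^s}P(\prof_G(\bar a)).
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Fragmentation with $s$ key vertices}\label{alg:frag}
\begin{algorithmic}[1]
\State Input: a graph $G$ and a function $P$ on profiles
\State $total\gets0$
\For{each tuple $\bar a\in V(G)^s$}
\State Colour the remaining vertices by their adjacency to $\bar a$, and count each colour.
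\State Add $P(\prof_G(\bar a))$ to $total$.
\EndFor
\State \Return $total$
\end{algorithmic}
\end{algorithm}

\textbf{Runtime and space.} For fixed $s$ and an $n$-vertex graph, Algorithm~\ref{alg:frag} uses $O(n^{s+1})$ operations and $n^s$ evaluations of $P$. Apart from those evaluations, it stores one tuple, $2^s$ counters and the running total.

\begin{theorem}\label{thm:key}
The least number of key vertices with which fragmentation computes $\Ind(\Phi,\cdot)$ is exactly $\tau(\Phi)$.
\end{theorem}

\begin{proof}
Let $s=\tau(\Phi)$. By Lemma~\ref{lem:basis}, for the upper bound it suffices to treat $\Hom(F,\cdot)$ when $F$ has a vertex cover $\{u_1,\dots,u_j\}$ with $j\le s$. Fix the images $a_1,\dots,a_j$ of the cover. The profile tells us whether the edges inside the cover are preserved. Each remaining vertex of $F$ can then be mapped independently to any common neighbour of the images of its neighbours, and the profile determines the number of choices. Summing over $s$-tuples instead of $j$-tuples multiplies the result by $n^{s-j}$. The profile also determines $n$, so $P$ can divide by this factor.

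Conversely, suppose that $s$ key vertices suffice. On graphs $G$ with vertex set $[k]$ we have $\Phi(G)=\sum_{\bar a}P(\prof_G(\bar a))$. The summand of $\bar a$ depends only on the pairs that meet $\bar a$, so $\bar a$ covers all of its monomials. Since the multilinear expansion is unique, every fragment is covered by at most $s$ vertices.
\end{proof}

\section{Theoretical Guarantee on the Number of Key Vertices}\label{sec:main}

In this section we bound $\tau(\Phi)$ in terms of $d(\Phi)$. We need one lemma on functions and one on graphs.

\subsection{Functions of Low Degree}

The first lemma is the standard granularity bound for Fourier coefficients (see \cite{OD14}), extended to subsets of monomials.

\begin{lemma}\label{lem:sparse}
Let $g:\{0,1\}^X\to\mathbb{Z}$ satisfy $|g|\le B$ and $\deg g\le D$, where $D$ is an integer. Then at most $B^2\,8^D$ subsets of $X$ are contained in a monomial of $g$.
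\end{lemma}

\begin{proof}
Substitute $x_e=(1-y_e)/2$ and write $g=\sum_S\hat g(S)\prod_{e\in S}y_e$, where $y\in\{-1,1\}^X$. The coefficients $c(H)$ are integers and vanish for $|H|>D$. Hence every $\hat g(S)$ is an integer multiple of $2^{-D}$. By Parseval's identity, $\sum_S\hat g(S)^2\le B^2$. So at most $B^24^D$ of the $\hat g(S)$ are nonzero.

If $H$ is an inclusion-maximal monomial, then $\hat g(H)=(-1/2)^{|H|}c(H)\ne0$. There are therefore at most $B^24^D$ maximal monomials, and each of them has at most $2^D$ subsets.
\end{proof}

\subsection{Selecting Vertices in a Sparse Graph}

We shall permute a set $U$ of vertices of a fragment. For this to be useful, $U$ must have few neighbours in total, and its vertices must be attached in many different places. The next lemma finds such a set. It is large whenever the vertex cover number is large.

\begin{lemma}\label{lem:select}
Let $d\ge1$ be an integer, and let $H$ be a graph of density at most $d$ with at least one edge. Then there are vertex sets $L\subseteq U\subseteq W$ and a map $p:L\to W\setminus L$ such that:
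\begin{enumerate}
\item[(i)] $W$ is a vertex cover of $H$ and contains every neighbour of every vertex of $U$;
\item[(ii)] $|W|\le6|L|$, and in particular $L\ne\emptyset$;
\item[(iii)] $\{u,p(u)\}$ is an edge for each $u\in L$, and no vertex has more than $3d$ preimages under $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the set of vertices of degree greater than $3d$. Let each vertex of $R$ select $3d$ of its neighbours, and let every other vertex select all of its neighbours. Let $U$ be the set of selected vertices outside $R$, and put $W=U\cup R$.

If an edge has no endpoint in $R$, then its endpoints select each other, so both lie in $U$. This proves (i).

The vertices of $R$ make $3d|R|$ selections. Each of them uses an edge of $H[W]$, and an edge is used twice only if it lies in $H[R]$. Therefore
\[
3d|R|\le|E(H[W])|+|E(H[R])|\le d(|U|+|R|)+d|R|.
\]
This gives $|R|\le|U|$, and so $|W|\le2|U|$.

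For $u\in U$, let $p(u)$ be a vertex that selected $u$. Then $p(u)\in W$ by (i), and no vertex has more than $3d$ preimages. Consider the graph on $U$ whose edges are the pairs $\{u,p(u)\}$ with $p(u)\in U$. Each of its subgraphs has at most as many edges as vertices, so it has a proper colouring with three colours. Let $L$ be a largest colour class. Then $|U|\le3|L|$ and $p(L)\cap L=\emptyset$. Restricting $p$ to $L$ gives (ii) and (iii).
\end{proof}

\subsection{The Main Bound}

\begin{theorem}\label{thm:main}
For every $k$, every $k$-vertex property $\Phi$ satisfies $\tau(\Phi)\le2^{24\,d(\Phi)}$.
\end{theorem}

\begin{proof}
Put $d=d(\Phi)$, and let $H$ be a fragment with at least one edge. Take $L,U,W,p$ from Lemma~\ref{lem:select} and put $t=|L|$. We shall bound $t$.

\emph{Step 1: a symmetric restriction.} Partition $E_k$ into three sets:
\begin{itemize}
\item $X$, the pairs inside $W$ that meet $U$;
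\item $Y$, the pairs with one endpoint in $U$ and the other outside $W$;
\item $Z$, the pairs that do not meet $U$.
\end{itemize}
By Lemma~\ref{lem:select}(i), $H$ has no edge in $Y$. Set all variables in $Y$ to zero, and regard the result as a polynomial in the variables of $X$. The coefficient of the monomial $H\cap X$ is
\[
\sum_{C\subseteq Z}c\bigl((H\cap X)\cup C\bigr)\prod_{e\in C}x_e .
\]
This multilinear polynomial is nonzero, because the term with $C=H\cap Z$ has coefficient $c(H)$. So it is nonzero at some $z\in\{0,1\}^Z$. Let $g:\{0,1\}^X\to\{0,1\}$ be the restriction of $\Phi$ given by $x_Y=0$ and $x_Z=z$. Then $H\cap X$ is a monomial of $g$.

A permutation of $U$, extended by the identity elsewhere, maps $X$ to $X$, maps $Y$ to $Y$, and fixes each pair of $Z$. It therefore preserves the values that we substituted. Since $\Phi$ is invariant under this permutation, so is $g$. Thus the set of monomials of $g$ is closed under all permutations of $U$.

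\emph{Step 2: the degree is small.} Each monomial of $g$ is a subgraph of some fragment, and all of its edges lie inside $W$. Hence $\deg g\le d|W|\le6dt$. By Lemma~\ref{lem:sparse}, at most $8^{6dt}=2^{18dt}$ sets are contained in a monomial of $g$.

\emph{Step 3: there are many such sets.} The set $M=\{\{u,p(u)\}:u\in L\}$ is contained in $H\cap X$. By Step~1, its image under any permutation $\pi$ of $L$ is also contained in a monomial of $g$. Since $\pi$ fixes $p(L)$ pointwise, this image joins each $u\in L$ to $p(\pi^{-1}(u))$. Different maps $p\circ\pi^{-1}$ give different edge sets. The number of images is therefore
\[
\frac{t!}{\prod_{w}|p^{-1}(w)|!}\ \ge\ \frac{t!}{(3d)^t}\ \ge\ \Bigl(\frac{t}{3\mathrm{e}d}\Bigr)^t ,
\]
where $\mathrm{e}$ is Euler's number. The first inequality uses $m!\le(3d)^m$ for $m\le3d$.

Comparing Steps 2 and 3 gives $t\le3\mathrm{e}d\cdot2^{18d}$. The set $W$ is a vertex cover of $H$, and
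\[
|W|\le6t\le49d\cdot2^{18d}\le2^{24d}. \qedhere
\]
\end{proof}

\begin{remark}
The proof applies to every isomorphism-invariant integer-valued $\Phi$ with $|\Phi|\le B$, where $B\ge1$. Step~2 then has an extra factor $B^2$. So either $t\le6\mathrm{e}d\cdot2^{18d}$ or $2^t\le B^2$, and we obtain $\tau(\Phi)\le\max\{2^{25d},12\log B\}$. Some bound on the values is necessary. For even $k$, the number of perfect matchings of a $k$-vertex graph has $d=1$ and $\tau=k/2$.
\end{remark}

\section{Characterization of Countable Properties}\label{sec:class}

We now apply Theorem~\ref{thm:main}, first to the WL hierarchy and then to arbitrary algorithms.

\subsection{Counting with Weisfeiler--Leman}

\begin{corollary}\label{cor:universal}
Every $k$-vertex property satisfies
\[
d(\Phi)\le\wl(\Phi)\le\max\{1,\tau(\Phi)\}\le2^{24\,d(\Phi)}.
\]
In particular, if $q$-WL determines $\Ind(\Phi,\cdot)$, then fragmentation computes it with at most $2^{24q}$ key vertices.
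\end{corollary}

\begin{proof}
By Lemma~\ref{lem:basis} and Theorem~\ref{thm:wlknown}, every fragment has treewidth, and hence density, at most $\wl(\Phi)$. Every graph in the support has treewidth at most $\tau(\Phi)$, so Theorem~\ref{thm:wlknown} also gives the second inequality. The third is Theorem~\ref{thm:main}. The last statement follows from Theorem~\ref{thm:key}.
\end{proof}

The corollary covers every architecture whose distinguishing power is bounded by a level of the hierarchy. For example, Local $q$-WL is bounded by $(q+1)$-WL \cite{Roy}. So any property that it counts can be counted with $2^{24(q+1)}$ key vertices, however large the patterns are.

\subsection{Deciding Tractability from Pivotal Pairs}

\begin{lemma}\label{lem:piv}
Every $k$-vertex property satisfies $\piv(\Phi)\le2\nu(\Phi)^2$ and $\nu(\Phi)\le\piv(\Phi)^2$.
\end{lemma}

\begin{proof}
Let $M$ be a matching of pairs that are pivotal at $G$. Fix all pairs outside $M$ as in $G$. The resulting function of the pairs in $M$ has sensitivity $|M|$. Its monomials are matchings contained in fragments, so its degree is at most $\nu(\Phi)$. Theorem~\ref{thm:sens} gives $|M|\le2\nu(\Phi)^2$.

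Conversely, let $M$ be a matching in a fragment. By \eqref{eq:der}, there is a graph $G$ with $\partial_M\Phi(G)\ne0$. Fixing the pairs outside $M$ as in $G$ gives a function of degree $|M|$. By Theorem~\ref{thm:sens}, it has an input at which at least $\sqrt{|M|}$ pairs of $M$ are pivotal.
\end{proof}

For a graph property $\Phi=(\Phi_k)$, let $\#\mathrm{IndSub}(\Phi)$ be the problem of computing $\Ind(\Phi_k,G)$ from $(k,G)$, with parameter $k$.

\begin{theorem}\label{thm:class}
For every graph property $\Phi=(\Phi_k)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The numbers $\piv(\Phi_k)$ are bounded.
\item[(b)] There is an $s$ such that $\tau(\Phi_k)\le s$ for all $k$. Equivalently, fragmentation with at most $s$ key vertices computes $\Ind(\Phi_k,\cdot)$ for all $k$.
\item[(c)] There is a $q$ such that $q$-WL determines $\Ind(\Phi_k,\cdot)$ for all $k$.
\item[(d)] The fragments of all the $\Phi_k$ have bounded density.
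\end{enumerate}
Suppose that $\Phi$ is computable. If these conditions hold, then $\#\mathrm{IndSub}(\Phi)$ can be solved with $g(k)\,n^{s+1}$ arithmetic operations, for a computable function $g$. If in addition $\Phi$ is decidable in polynomial time, then $\#\mathrm{IndSub}(\Phi)$ is solvable in polynomial time. If the conditions fail, then $\#\mathrm{IndSub}(\Phi)$ is $\#\mathrm{W}[1]$-hard.
\end{theorem}

\begin{proof}
Conditions (a) and (b) are equivalent by Lemma~\ref{lem:piv} and $\nu\le\tau\le2\nu$. Conditions (b), (c) and (d) are equivalent by Corollary~\ref{cor:universal}.

If (d) fails, then the fragments have unbounded treewidth. They belong to the supports by Lemma~\ref{lem:basis}, and the coefficients are computable from $k$. Theorem~\ref{thm:hardknown} gives hardness.

Suppose that (b) holds. From $k$ we can compute the motif parameter, and hence the function $P$ in the proof of Theorem~\ref{thm:key}. Algorithm~\ref{alg:frag} then gives the first time bound.

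For the polynomial bound, we may assume that $s\le k\le n$. A $k$-vertex graph with a vertex cover of size $s$ is described by a graph on $s$ vertices and $2^s$ multiplicities. So there are polynomially many isomorphism types of such graphs. We can list them in polynomial time, using Theorem~\ref{thm:vcknown} to remove repetitions. Applying \eqref{eq:sub} to each listed graph $H'$ gives
\[
\Phi_k(H')=\sum_Hc(H)\,\Count(H,H'),
\]
where $H$ ranges over the list. Ordered by number of edges, this system is triangular with unit diagonal. Theorem~\ref{thm:vcknown} supplies its entries, so we can solve it for the $c(H)$ in polynomial time. We then evaluate \eqref{eq:sub} on $G$, again by Theorem~\ref{thm:vcknown}.
\end{proof}

To prove that a property is hard, it is now enough to exhibit suitable graphs. Table~\ref{tab:examples} illustrates this on some familiar properties.

\begin{table}[ht]
\centering
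\caption{In each graph, a matching of size $\Omega(k)$ is pivotal. So each property has unbounded WL dimension and is $\#\mathrm{W}[1]$-hard to count.}\label{tab:examples}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
\textbf{Property} & \textbf{Graph on $k$ vertices} & \textbf{Pivotal pairs include}\\
\midrule
Connected & Path & All edges\\
Hamiltonian & Cycle & All edges\\
Planar & Subdivision of $K_5$ & All edges\\
Regular & Edgeless graph & All pairs\\
Invertible adjacency matrix & Perfect matching ($k$ even) & All edges\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tractable Properties on Generic Graphs}

In a scorpion, almost no vertex is adjacent to the sting $s$. We show that every tractable property depends on an exceptional set of this kind.

\begin{definition}
Let $G$ be a graph and $A\subseteq V(G)$. The \emph{trace} of a vertex $w\notin A$ on $A$ is $N(w)\cap A$. We call $G$ \emph{$(r,\ell)$-generic} if, for every set $A$ of at most $r$ vertices, every subset of $A$ is the trace of at least $\ell$ vertices.
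\end{definition}

We use the Chernoff bound in the following form: a binomial variable with mean at least $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$. On $[k]$ there are at most $(2k+1)^r$ choices of $S\subseteq A$ with $|A|\le r$.

\begin{lemma}\label{lem:path}
For each $r$ there is a constant $C_r$ with the following property. Let $k\ge2$ and $\ell\ge C_r\log k$. Any two $(r,\ell)$-generic graphs $G,G'$ on $[k]$ are joined by a sequence of $(r,2^{-r-1}\ell)$-generic graphs, in which each step flips one pair where $G$ and $G'$ differ.
\end{lemma}

\begin{proof}
Give the pairs independent uniform times in $[0,1]$, and switch each pair from its value in $G$ to its value in $G'$ at its time. The times are distinct with probability one.

Fix $S\subseteq A$ with $|A|\le r$. Call $w\notin A$ \emph{early} if it has trace $S$ in $G$ and all pairs between $w$ and $A$ have times above $1/2$. Call it \emph{late} if it has trace $S$ in $G'$ and all these pairs have times below $1/2$. Both counts are binomial with mean at least $2^{-r}\ell$. If $C_r$ is large enough, a union bound gives a choice of times for which all these counts are at least $2^{-r-1}\ell$. Early vertices have trace $S$ up to time $1/2$, and late vertices have trace $S$ from then on.
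\end{proof}

\begin{theorem}\label{thm:generic}
For each integer $\nu\ge1$ there is a constant $C$ with the following property. If $k\ge2$ and $\Phi$ is a $k$-vertex property with $\nu(\Phi)\le\nu$, then $\Phi$ takes the same value on all $(2\nu,C\log k)$-generic graphs on $[k]$.
\end{theorem}

\begin{proof}
Put $r=2\nu$ and $m=8^\nu+1$. Let $h(\ell)$ be the largest size of a matching $M$ such that $\partial_M\Phi(G)\ne0$ for some $(r,\ell)$-generic graph $G$. Put $h(\ell)=0$ if there is no such nonempty matching. By \eqref{eq:der}, $h(\ell)\le\nu$.

\emph{Claim.} There is a constant $C'$, depending only on $\nu$, such that $\ell\ge C'\log k$ and $h(\ell)\ge1$ imply $h(2^{-2r-4}\ell)>h(\ell)$.

To prove the claim, let $M$ and $G$ attain $h(\ell)$, and let $A$ be the set of endpoints of $M$. For $S\subseteq A$, let $n_S\ge\ell$ be the number of vertices with trace $S$ in $G$. We take $C'\ge2rm$, so that $rm+\ell/2\le\ell\le k$. Choose disjoint sets $A_1,\dots,A_m,Q\subseteq[k]$ with $|A_i|=|A|$ and $|Q|=\lfloor\ell/2\rfloor$. Identify each $A_i$ with $A$. We build a graph $G^*$ in three stages.

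First, choose all pairs that meet $Q$ by independent fair coins. For any set $A'$ of at most $r$ vertices, the number of vertices of $Q\setminus A'$ with a given trace on $A'$ is binomial. Its mean is at least $2^{-r}(|Q|-r)\ge2^{-r-2}\ell$. If $C'$ is large enough, we can fix an outcome in which all these numbers are at least $2^{-r-3}\ell$. Then $G^*$ will be $(r,2^{-r-3}\ell)$-generic, however it is completed.

Second, put a copy of $G[A]$ on each $A_i$, and put no edges between different sets $A_i$.

Third, consider each $i$ in turn. At most $rm+\ell/2\le\ell$ vertices have had their trace on $A_i$ fixed so far. So no trace $S$ has been used more than $n_S$ times. Choose the traces of the remaining vertices so that each $S$ is used exactly $n_S$ times. All pairs that are still undecided become non-edges.

For each $i$ there is now a permutation $\pi_i$ of $[k]$ that maps $A$ to $A_i$, such that $\pi_iG$ and $G^*$ agree on all pairs meeting $A_i$. Put $M_i=\pi_iM$. By symmetry, $\partial_{M_i}\Phi(\pi_iG)\ne0$. If $C'\ge2^{r+3}C_r$, Lemma~\ref{lem:path} joins $\pi_iG$ to $G^*$ through $(r,2^{-2r-4}\ell)$-generic graphs, and each step flips a pair $e$ disjoint from $A_i$. If some step changes $\partial_{M_i}\Phi$, then $\partial_{M_i\cup\{e\}}\Phi$ is nonzero at one of these graphs. Since $M_i\cup\{e\}$ is a matching, the claim follows.

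Otherwise $\partial_{M_i}\Phi(G^*)\ne0$ for every $i$. Fix all pairs outside the matching $M_1\cup\dots\cup M_m$ as in $G^*$. The resulting Boolean function has degree at most $\nu$, and by \eqref{eq:der} each $M_i$ is contained in one of its monomials. Since $m>8^\nu$, this contradicts Lemma~\ref{lem:sparse}. The claim is proved.

Now put $\ell_j=2^{-r-1-(2r+4)j}\,C\log k$, and choose $C\ge C_r$ so that $\ell_\nu\ge C'\log k$. If $h(\ell_0)\ge1$, then $\nu$ applications of the claim give $h(\ell_\nu)\ge\nu+1$, which is impossible. So no pair is pivotal at any $(r,\ell_0)$-generic graph. By Lemma~\ref{lem:path}, any two $(r,C\log k)$-generic graphs are joined by single flips through such graphs. Hence $\Phi$ has the same value on both.
\end{proof}

\begin{corollary}\label{cor:zeroone}
If $\Phi$ satisfies the conditions of Theorem~\ref{thm:class}, then there are values $b_k\in\{0,1\}$ such that, for every fixed $0<p<1$, the random graph $G(k,p)$ satisfies
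\[
\Pr[\Phi_k(G(k,p))\ne b_k]\le2^{-\Omega(k)}.
\]
Consequently, suppose that for some fixed $p$ and infinitely many $k$, both values of $\Phi_k$ have probability at least $2^{-o(k)}$. Then $\Phi$ has unbounded WL dimension, and $\#\mathrm{IndSub}(\Phi)$ is $\#\mathrm{W}[1]$-hard if $\Phi$ is computable.
\end{corollary}

\begin{proof}
Let $\nu\ge1$ bound $\nu(\Phi_k)$ for all $k$. For large $k$, let $b_k$ be the common value given by Theorem~\ref{thm:generic}. In $G(k,p)$, the number of vertices with a given trace on a given set of at most $2\nu$ vertices is binomial with mean $\Omega(k)$. By a union bound, $G(k,p)$ fails to be $(2\nu,C\log k)$-generic with probability $2^{-\Omega(k)}$. The second statement follows from Theorem~\ref{thm:class}.
\end{proof}

\section{Theoretical Comparison of Fragmentation and WL}\label{sec:compare}

Corollary~\ref{cor:universal} turns WL dimension $q$ into $2^{O(q)}$ key vertices. We show that this cannot be improved, apart from the constant in the exponent. The construction extends the scorpion of \cite{CDN25} by $h$ vertices that assign addresses to the remaining ones.

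\begin{theorem}\label{thm:gap}
For every $h\ge2$ there is a property $\Psi$ on $k=h+3+2^{h+1}$ vertices with $d(\Psi)\le\wl(\Psi)\le h+4$ and $\tau(\Psi)\ge2^h$.
\end{theorem}

\begin{proof}
A graph has $\Psi$ if its vertices can be named $s,t,b,a_1,\dots,a_h$, together with $2^{h+1}$ \emph{legs}, so that:
\begin{enumerate}
\item[(i)] $N(s)=\{t\}$, $N(t)=\{s,b,a_1,\dots,a_h\}$, and $b$ is adjacent to every other vertex except $s$;
\item[(ii)] the vertices $a_1,\dots,a_h$ are pairwise non-adjacent;
\item[(iii)] for each $S\subseteq\{a_1,\dots,a_h\}$, exactly two legs have trace $S$ on $\{a_1,\dots,a_h\}$, and these two legs are adjacent.
\end{enumerate}
Under (i) and (ii), $b$ is the only vertex of degree $k-2$. Indeed, $s$ and $t$ have smaller degree, each leg misses $s$ and $t$, and each $a_i$ misses $s$ and some other $a_j$. Hence $b$, $s$, $t$ and the set $\{a_1,\dots,a_h\}$ are determined by the graph.

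Take a graph with $\Psi$, and let $M$ be the matching of size $2^h$ required by (iii). Fix all pairs outside $M$. Conditions (i) and (ii) continue to hold, so the naming is forced up to the order of the $a_i$. The restriction of $\Psi$ is therefore $\prod_{e\in M}x_e$. Thus $M$ lies in a fragment, and $\tau(\Psi)\ge2^h$.

Now let $G$ be any graph. Consider the tuples $\bar a=(s,t,b,a_1,\dots,a_h)$ of distinct vertices whose mutual adjacencies are those prescribed by (i) and (ii). For such a tuple, let $V_S(\bar a)$ be the set of other vertices that are adjacent to $b$, are adjacent to neither $s$ nor $t$, and have trace $S$ on $\{a_1,\dots,a_h\}$. These sets are disjoint. Since the naming is unique up to the order of the $a_i$,
\[
\Ind(\Psi,G)=\frac1{h!}\sum_{\bar a}\ \prod_S\bigl|E(G[V_S(\bar a)])\bigr| .
\]
With counting quantifiers, the statement that $G[V_S(\bar a)]$ has a given number of edges needs two variables besides the $h+3$ variables of $\bar a$. So the value of the sum is determined by the sentences with $h+5$ variables that hold in $G$. This gives $\wl(\Psi)\le h+4$, and Corollary~\ref{cor:universal} gives $d(\Psi)\le\wl(\Psi)$.
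\end{proof}

Thus fragmentation and the WL hierarchy count the same graph properties at a bounded level, although the two levels can differ exponentially. The example also shows that Theorem~\ref{thm:main} is tight up to the constant $24$.

\section{Conclusion}\label{sec:conclusion}

We have classified the counting of induced subgraphs for every graph property. Either a bounded number of key vertices suffices, or no fixed level of the WL hierarchy determines the count. For computable properties, the second case is also $\#\mathrm{W}[1]$-hard. Which case holds depends only on the sizes of pivotal matchings.

Two questions remain. Our parameters determine whether the exponent of $n$ is bounded, but they locate it only within an exponential range, and a sharper description would be useful. Also, the proof of Lemma~\ref{lem:sparse} works over the reals, so it does not classify the same counts modulo a prime.

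\end{document}
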